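# Refitting a Value-Aware Model Is Worth Only a Low-Rank Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Value-Aware Model Learning (IterVAML) fits a new transition model to every value function it meets. Its approximation error therefore has a sup–inf form, and can vanish even when every model in the class is wrong. This paper asks how much the freedom to refit can buy. We show that it buys no more than one frozen model together with a linear regression on about as many fixed features as the class has parameters.

For a convex class of dimension $d$ and an ellipsoid of value functions, $d-1$ features match the IterVAML error with constant one. For the space of all value functions with a given bound, $9d+8$ features match it within a factor of three. At least $8\lfloor d/9\rfloor$ features can be necessary. We extend the result to nonparametric classes. We also give an algorithm that fits the model only once, with a finite-sample guarantee, at a cost of $O(d\log d)$ in the error.

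## 1 Introduction

Value-Aware Model Learning (VAML) looks for one model that predicts the next-state expectation of all value functions in a space $\mathcal F$ [Farahmand et al., 2017]. IterVAML instead fits a model to the current value function at each step of approximate value iteration [Farahmand, 2018]. This change was made to simplify the optimization, but it also exchanges two quantifiers. For a model space $\mathcal M$ and a true kernel $\mathcal P^*$, the error of the best single model and the approximation error of IterVAML are

$$e_0=\inf_{\mathcal P\in\mathcal M}\sup_{V\in\mathcal F}\|(\mathcal P-\mathcal P^*)V\|,\qquad e_{\rm iter}=\sup_{V\in\mathcal F}\inf_{\mathcal P\in\mathcal M}\|(\mathcal P-\mathcal P^*)V\|. \tag{1}$$

The loss is convex in both arguments, so the minimax theorem does not apply. Indeed, $e_{\rm iter}=0<e_0$ is possible for a convex class with two parameters. A small class can thus imitate, one value function at a time, an environment that it does not contain. Which environments can be imitated?

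We prove that such an environment must be close to a single member of the class, apart from an error of low rank (Section 4.1). The bounds do not depend on the number of states, the dimension of $\mathcal F$, or the conditioning of the parametrization. With a weaker constant, the model and the features can be obtained from one value function chosen before any transition is observed (Section 4.2). We then give lower bounds (Section 4.3) and a guarantee for the resulting policy (Section 4.4).

The case $e_{\rm iter}=0$, with $d$ features, follows from the theory of locally linearly dependent operators [Brešar and Šemrl, 1999]. That theory is algebraic and gives no estimate when $e_{\rm iter}>0$. Our main results are stable versions of it with universal constants. Appendix C has a fuller comparison.

## 2 Background on Iterative Value-Aware Model Learning

Consider a Markov decision process with state space $\mathcal X$, finite action space $\mathcal A$, kernel $\mathcal P^*$, known reward $r$ with $|r|\le R_{\max}$, and discount factor $\gamma<1$. For $z\in\mathcal X\times\mathcal A$, write $(\mathcal PV)(z)=\int\mathcal P(\mathrm dx'|z)V(x')$. State-action pairs are sampled from a distribution $\nu$. Unless marked otherwise, norms, inner products and distances of functions of $z$ are those of $L_2(\nu)$, and $|\cdot|$ is a Euclidean norm.

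Given $Q_t$ and $V_t=\max_aQ_t(\cdot,a)$, the idealized form of IterVAML performs

$$\mathcal P_t\in\operatorname*{argmin}_{\mathcal P\in\mathcal M}\|(\mathcal P-\mathcal P^*)V_t\|,\qquad Q_{t+1}\approx r+\gamma\mathcal P_tV_t .$$

If every $V_t$ lies in $\mathcal F$, then $e_{\rm iter}$ is the model approximation term in Theorem 3 of Farahmand [2018]. It is also an error that the algorithm can actually incur. With one action and reward $V-\gamma\mathcal P^*V$, the true value function is $V$. An exact step started at $V$ moves away from it by $\gamma\inf_{\mathcal P}\|(\mathcal P-\mathcal P^*)V\|$.

We write $A_{\mathcal P}=\mathcal P-\mathcal P^*$. For a difference of kernels $A$, let $\|A\|_{\mathcal F}=\sup_{V\in\mathcal F}\|AV\|$. In topological arguments we identify kernels at distance zero.

## 3 A Frozen Model with a Linear Correction

Suppose that we freeze a model $\mathcal P$ and a subspace $U\subset L_2(\nu)$ spanned by $k$ features. At iteration $t$ we predict $\mathcal P^*V_t$ by $\mathcal PV_t+f_t$, where $f_t\in U$ is found by linear regression. The best approximation error of this scheme is

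$$e_k=\inf_{\mathcal P\in\mathcal M}\ \inf_{\dim U\le k}\ \sup_{V\in\mathcal F}\operatorname{dist}(A_{\mathcal P}V,U). \tag{2}$$

For $k=0$ this agrees with (1). Both $\mathcal P$ and $U$ are chosen before $V$, so the same pair serves every iteration and every reward. The interesting regime is $k\ll\dim\mathcal F$.

Here is an explicit choice of the pair. Suppose that $\mathcal M$ has affine dimension $d$, as does the set of mixtures of $d+1$ affinely independent kernels. Let $B_1,\dots,B_d$ be a basis of the span of the differences of models, and put

$$d_0=\max_{V\in\mathcal F}\dim\operatorname{span}\{B_1V,\dots,B_dV\}.$$

Order the basis so that the exterior product $\omega(V)=B_1V\wedge\dots\wedge B_{d_0}V$ does not vanish identically on $\mathcal F$. Its norm is the square root of the Gram determinant of these functions, with the value one if $d_0=0$. Call $V^\circ\in\mathcal F$ a *probe* if

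$$\|\omega(V^\circ)\|\ge\tfrac12\sup_{V\in\mathcal F}\|\omega(V)\|.$$

Let $U^\circ=\operatorname{span}\{B_1V^\circ,\dots,B_dV^\circ\}$. These objects depend on $\mathcal M$, $\mathcal F$ and $\nu$, but not on $\mathcal P^*$.

**Algorithm 1** (Value-aware model learning with one model fit)

1. Choose a probe $V^\circ$.
2. On a batch $\{(Z_i,X_i')\}_{i=1}^n$, let $\mathcal P^\circ$ minimize $\sum_i|V^\circ(X_i')-(\mathcal PV^\circ)(Z_i)|^2$ over $\mathcal M$.
3. For $t=0,\dots,T-1$:
   - On a fresh batch, let $f_t$ minimize $\sum_i|V_t(X_i')-(\mathcal P^\circ V_t+f)(Z_i)|^2$ over $U^\circ$.
   - Let $g_t$ be $\mathcal P^\circ V_t+f_t$ clipped to $[-V_{\max},V_{\max}]$, and fit $Q_{t+1}\approx r+\gamma g_t$.
4. Return the greedy policy $\pi_T$ of $Q_T$.

## 4 Theoretical Analysis

Published results that we use are stated in Appendix A as (R1)–(R6). Auxiliary lemmas are proved in Appendix B. The first assumption is in force throughout.

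**Assumption A1 (Value Function Space)** $\mathcal F$ is a convex set of measurable functions bounded by $V_{\max}$, and $\mathcal F=-\mathcal F$.

Two cases matter most. The *supremum-norm ball* contains every measurable function bounded by $V_{\max}$. An *ellipsoid* is the unit ball of an inner product space of functions, such as linear value functions with a Euclidean constraint on the weights, or a ball in a reproducing kernel Hilbert space. Section 4.3 shows that convexity of $\mathcal F$ cannot be dropped.

### 4.1 Approximation Error for Convex Model Spaces

**Assumption A2 (Model Space)** $\mathcal M$ is convex, and is compact with respect to $\|\cdot\|_{\mathcal F}$.

This is implied by the corresponding assumption of Farahmand [2018], where convexity serves to obtain a fast estimation rate. Here it also controls the approximation error.

**Theorem 1.** *Suppose that Assumptions A1 and A2 hold, $\mathcal F$ is an ellipsoid, and $\mathcal M$ has affine dimension $d\ge1$. Then, for every $\mathcal P^*$,*

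$$e_{d-1}\le e_{\rm iter}\le e_0 .$$

*Proof.* The second inequality is immediate. For the first, fix $0<c<e_{d-1}$. Parametrize $\mathcal M$ affinely by a convex body $K\subset\mathbb R^d$, and write $A_\theta$ for the error of model $\theta$.

Apply Lemma 7 with $k=d-1$. Restrict the operators to the span of the finitely many value functions it provides, identified with $\mathbb R^m$ through the inner product of the ellipsoid. Every $A_\theta$ then has $d$-th singular value larger than $c$. Otherwise, the span of its first $d-1$ left singular vectors would contradict the lemma. It suffices to find a unit $v\in\mathbb R^m$ with $\|A_\theta v\|\ge c$ for all $\theta\in K$.

Let $K'\subset K$ be a polytope with nonempty interior. Let $\beta$ be its logarithmic barrier, shifted to be nonnegative. For $\eta>0$ define

$$\Phi(\theta,v)=\|A_\theta v\|^2+\eta\beta(\theta)|v|^2 .$$

For $v\ne0$, the Hessian in $\theta$ is positive definite, and $\Phi$ diverges at $\partial K'$. Hence there is a unique minimizer $\theta(v)$. It is characterized by $\nabla_\theta\Phi=0$ and is smooth in $v$.

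Let $v_0$ maximize $\Phi(\theta(v),v)$ on the unit sphere, with value $\lambda$, and put $\theta_0=\theta(v_0)$. By homogeneity, the function $g(v)=\Phi(\theta(v),v)-\lambda|v|^2$ is nonpositive and vanishes at $v_0$. Define a quadratic form and a quadratic map by

$$S(v)=\Phi(\theta_0,v)-\lambda|v|^2,\qquad q(v)=\nabla_\theta\Phi(\theta_0,v)\in\mathbb R^d,$$

and let $J=Dq(v_0)$. They have three properties.

(i) If $v\ne0$ and $q(v)=0$, then $\theta(v)=\theta_0$. Therefore $S(v)=g(v)\le0$.

(ii) We have $\nabla S(v_0)=\nabla g(v_0)=0$. Therefore $S(av_0+h)=S(h)$ for all $a$ and $h$.

(iii) With $H=\nabla^2_\theta\Phi(\theta_0,v_0)$, implicit differentiation gives
$$0\ge D^2g(v_0)[h,h]=2S(h)-(Jh)^\top H^{-1}Jh.$$
Therefore $Jh=0$ implies $S(h)\le0$.

Suppose that $\lambda\le c^2$. Then $S$ is positive definite on the span $E$ of the first $d$ right singular vectors of $A_{\theta_0}$. Since $S(v_0)=0$, we have $v_0\notin E$. The lines through the origin in $E\oplus\mathbb Rv_0$ form a projective space of dimension $d$. On it, consider the smooth map $[v]\mapsto q(v)/|v|^2$ into $\mathbb R^d$.

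By (i) and (ii), the only zero of this map is $[v_0]$. In the chart $h\mapsto[v_0+h]$, $h\in E$, its derivative at that zero is $J|_E$, which is invertible by (iii). So zero is a regular value with exactly one preimage, contradicting (R1).

Thus $\|A_\theta v_0\|^2+\eta\beta(\theta)>c^2$ throughout the interior of $K'$. Let $\eta\to0$ along a sequence on which $v_0$ converges. The limit satisfies $\|A_\theta v\|\ge c$ on $K'$. Finally, take increasing polytopes whose union is dense in $K$, and pass to a convergent subsequence once more. $\square$

In terms of the singular values of the error as an operator from the value function space to $L_2(\nu)$, the theorem reads

$$\min_{\mathcal P\in\mathcal M}\sigma_d(\mathcal P-\mathcal P^*)\ \le\ e_{\rm iter}\ \le\ \min_{\mathcal P\in\mathcal M}\sigma_1(\mathcal P-\mathcal P^*).$$

Refitting can remove at most $d-1$ singular values. If every model is wrong by $c$ on some $d$-dimensional space of value functions, then a single value function exposes an error of $c$ in all models at once.

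This proof uses the smoothness of the ellipsoid, which the supremum-norm ball lacks. To treat that ball, and to allow infinite-dimensional model spaces, we need two definitions.

**Definition 1 (Cotype Constant).** For a finite signed measure $\mu$, let $\|\mu\|_{\mathcal F}=\sup_{V\in\mathcal F}\int V\,\mathrm d\mu$. We say that $\mathcal F$ has *cotype constant* $\kappa$ if, for all finite families $(\mu_i)$ and independent standard Gaussians $(G_i)$,

$$\Big(\sum_i\|\mu_i\|_{\mathcal F}^2\Big)^{1/2}\le\kappa\,\mathbb E\Big\|\sum_iG_i\mu_i\Big\|_{\mathcal F}.$$

One may take $\kappa=\sqrt{\pi/2}$ for the supremum-norm ball. Indeed, if $f_i$ are densities of $\mu_i$ with respect to a common measure, Minkowski's inequality gives

$$\mathbb E\int\Big|\sum_iG_if_i\Big|=\sqrt{2/\pi}\int\Big(\sum_if_i^2\Big)^{1/2}\ge\sqrt{2/\pi}\Big(\sum_i\|f_i\|_1^2\Big)^{1/2}.$$

The same constant works for ellipsoids, since Euclidean space embeds isometrically in $L_1$.

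**Definition 2 (Approximate Parametrization).** A *$(d,\delta)$-parametrization* of $\mathcal M$ is a pair of continuous maps $\mathrm{enc}:\mathcal M\to[0,1]^d$ and $\mathrm{dec}:[0,1]^d\to\mathcal M$ with $\|\mathcal P-\mathrm{dec}(\mathrm{enc}\,\mathcal P)\|_{\mathcal F}\le\delta$ for all $\mathcal P\in\mathcal M$.

A compact convex class of dimension $d$ has a $(d,0)$-parametrization: embed it affinely in the cube and decode by the nearest point.

**Theorem 2.** *Suppose that Assumptions A1 and A2 hold, $\mathcal F$ has cotype constant $\kappa$, and $\mathcal M$ has a $(d,\delta)$-parametrization. If $\tau=\sqrt{(d+1)/(k+1)}<1/\kappa$, then for every $\mathcal P^*$,*

$$e_k\le\frac{\kappa(1+\tau)}{1-\kappa\tau}\,(e_{\rm iter}+\delta).$$

*In particular, $e_{9d+8}\le3(e_{\rm iter}+\delta)$ for the supremum-norm ball and for every ellipsoid.*

*Proof.* The quantities $e_k$, $e_{\rm iter}$ and $\delta$ scale linearly with $\mathcal F$. So it suffices to assume $e_k>1$ and to prove $e_{\rm iter}+\delta\ge b$ whenever

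$$0<b<\frac{1/\kappa-\tau}{1+\tau}. \tag{3}$$

Let $H_0\cong\mathbb R^m$ be the subspace of $L_2(\nu)$ given by Lemma 7 with $c=1$. On it, define the seminorms

$$N_{\mathcal P}(u)=\sup_{V\in\mathcal F}\langle u,A_{\mathcal P}V\rangle .$$

They are convex in $\mathcal P$, and $|N_{\mathcal P}(u)-N_{\mathcal P'}(u)|\le\|\mathcal P-\mathcal P'\|_{\mathcal F}|u|$. They satisfy the inequality of Definition 1, because $N_{\mathcal P}(u)$ is the $\mathcal F$-norm of the measure $\int u(z)A_{\mathcal P}(\cdot|z)\,\mathrm d\nu(z)$.

Each model has many directions $u$ that reveal its error. We first choose one such direction continuously in the model, and then find one that works for all models. Write $N_\theta=N_{\mathrm{dec}\,\theta}$.

*A continuous family of covariances.* Fix $0<\eta<1$. Cover the cube by finitely many relatively open sets $O_l$, with points $\theta_l$ such that $\|\mathrm{dec}\,\theta-\mathrm{dec}\,\theta_l\|_{\mathcal F}<\eta$ on $O_l$. By Lemma 7, we may apply Lemma 8 to $N_{\theta_l}$; call the resulting matrix $\Sigma_l$. With a partition of unity $(\chi_l)$ subordinate to the cover, put $\Sigma_\theta=\sum_l\chi_l(\theta)\Sigma_l$.

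The matrix $\Sigma_\theta$ is a convex combination $\sum_ip_iu_iu_i^\top$ with $|u_i|\le1$ and $N_\theta(u_i)\ge1-\eta$. For a standard Gaussian vector $G$, the vector $\Sigma_\theta^{1/2}G$ has the law of $\sum_i\sqrt{p_i}\,G_iu_i$. Hence

$$\mathbb EN_\theta(\Sigma_\theta^{1/2}G)\ge\frac{1-\eta}{\kappa},\qquad\mathbb E|\Sigma_\theta^{1/2}G|\le1. \tag{4}$$

Let $y$ be the projection onto $H_0$ of $A_{\mathrm{dec}\,\theta}V$, where $V\in\mathcal F$. For $\theta\in O_l$,

$$|\Sigma_l^{1/2}y|\le\sup_{|x|\le1}N_\theta(\Sigma_l^{1/2}x)\le\frac{1+\eta}{\sqrt{k+1}} .$$

Squaring and averaging over $l$ gives the same bound on $|\Sigma_\theta^{1/2}y|$. Also $\Sigma_\theta\preceq I/(k+1)$. Therefore

$$N_\theta(\Sigma_\theta^{1/2}x)\le\frac{(1+\eta)|x|}{\sqrt{k+1}},\qquad|\Sigma_\theta^{1/2}x|\le\frac{|x|}{\sqrt{k+1}}. \tag{5}$$

*A continuous direction.* The function $h(\theta,x)=N_\theta(\Sigma_\theta^{1/2}x)-b|\Sigma_\theta^{1/2}x|$ is continuous. By (5), it is $L$-Lipschitz in $x$ with $L=(1+\eta+b)/\sqrt{k+1}$. By (3) and (4), for small $\eta$,

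$$\mathbb Eh(\theta,G)-L\sqrt{d+1}\ge\frac{1-\eta}{\kappa}-b-(1+\eta+b)\tau>0 .$$

Lemma 10 gives a continuous $x(\theta)$ with $h(\theta,x(\theta))>0$ everywhere. In particular, $\Sigma_\theta^{1/2}x(\theta)\ne0$. Normalize this vector and compose with $\mathrm{enc}$. We obtain a continuous unit vector $u(\mathcal P)$ with $N_{\mathcal P}(u(\mathcal P))>b-\delta$ for every $\mathcal P\in\mathcal M$.

*One direction for all models.* The function $N_{\mathcal P}(u(\mathcal P))-N_{\mathcal P'}(u(\mathcal P))$ is continuous in $\mathcal P$, concave in $\mathcal P'$, and zero on the diagonal. By Ky Fan's inequality (R2), there is a model $\bar{\mathcal P}$ such that $\bar u=u(\bar{\mathcal P})$ satisfies

$$N_{\mathcal P'}(\bar u)\ge N_{\bar{\mathcal P}}(\bar u)>b-\delta\qquad\text{for all }\mathcal P'\in\mathcal M.$$

Now $\langle\bar u,A_{\mathcal P}V\rangle$ is affine in each argument, so the minimax theorem (R2) gives

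$$e_{\rm iter}\ge\sup_{V\in\mathcal F}\min_{\mathcal P\in\mathcal M}\langle\bar u,A_{\mathcal P}V\rangle=\min_{\mathcal P\in\mathcal M}N_{\mathcal P}(\bar u)>b-\delta .$$

For the last assertion, $\kappa=\sqrt{\pi/2}$ and $\tau=1/3$ give a factor below $2.88$. $\square$

We can now treat nonparametric classes, under a population version of the entropy condition of Farahmand [2018].

**Corollary 3.** *Let $\mathcal F$ be the supremum-norm ball or an ellipsoid satisfying Assumption A1. Suppose that the models have densities with respect to a probability measure $\lambda$, and that these densities form a compact convex subset of $L_2(\nu\otimes\lambda)$ with metric entropy $\log\mathcal N(\epsilon)\le c(R/\epsilon)^{2\alpha}$. Then, for every $\mathcal P^*$ and $k\ge242$,*

$$e_k\le3e_{\rm iter}+C(\alpha,c)\,V_{\max}R\,k^{-1/(2\alpha)} .$$

*Proof.* By Cauchy–Schwarz, $\|\mathcal P-\mathcal P'\|_{\mathcal F}$ is at most $V_{\max}$ times the distance between the densities. The class is covered by $2^j$ balls of radius $\epsilon_j=R(c/(j\log2))^{1/(2\alpha)}$. Take the maps of (R4), rescale the range of the encoder into the cube, and compose the decoder with the metric projection onto $\mathcal M$. This gives a $(26j,4V_{\max}\epsilon_j)$-parametrization. Apply Theorem 2 with $j=\lfloor(k-8)/234\rfloor$, and use that $e_k$ is nonincreasing in $k$. $\square$

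The true kernel need not have a density. Also, for $k\asymp(R^2n)^{\alpha/(1+\alpha)}$, both the square of the last term and the usual regression cost $V_{\max}^2k/n$ have order $V_{\max}^2R^{2\alpha/(1+\alpha)}n^{-1/(1+\alpha)}$. This is the order of the estimation term in Theorem 1 of Farahmand [2018].

### 4.2 Approximation Error for a Single Probe

The pairs $(\mathcal P,U)$ above depend on the environment, and the proofs only establish their existence. The next result applies to the explicit features of Algorithm 1. It needs neither convexity of $\mathcal M$ nor a cotype bound. Put $\Lambda_D=6D(2+\log D)$.

**Theorem 4.** *Suppose that Assumption A1 holds and $\mathcal M$ has affine dimension $d\ge1$. Let $V^\circ$ be a probe. For every $\mathcal P^*$ and every $\mathcal P^\circ\in\mathcal M$,*

$$\sup_{V\in\mathcal F}\operatorname{dist}(A_{\mathcal P^\circ}V,U^\circ)\le2\Lambda_{d+1}\big(e_{\rm iter}+\|A_{\mathcal P^\circ}V^\circ\|\big).$$

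*If $\mathcal P^\circ$ is a best fit at the probe, the right side is at most $4\Lambda_{d+1}e_{\rm iter}$.*

*Proof.* If $d_0=0$, all models agree on $\mathcal F$ and the claim is immediate. Otherwise write $A=A_{\mathcal P^\circ}$, $W=\sup_{\mathcal F}\|\omega\|$, and $\Omega(V)=AV\wedge\omega(V)$.

If $V\in\mathcal F$ and $\omega(V)\ne0$, the maximality of $d_0$ implies that $B_1V,\dots,B_{d_0}V$ span all the $B_jV$. Their span therefore contains $(\mathcal P^\circ-\mathcal P)V$ for every $\mathcal P\in\mathcal M$. So the distance from $AV$ to that span is at most $e_{\rm iter}$. As $\|\Omega(V)\|$ equals this distance times $\|\omega(V)\|$, we have $\|\Omega\|\le e_{\rm iter}W$ on $\mathcal F$.

Fix $V\in\mathcal F$. By Assumption A1, $V^\circ+sV\in(1+|s|)\mathcal F$ for every real $s$. The maps $\omega$ and $\Omega$ are homogeneous polynomials of degree at most $d+1$. Lemma 11 bounds their derivatives along this line at $s=0$:

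$$\|\omega'\|\le\Lambda_{d+1}W,\qquad\|\Omega'\|\le\Lambda_{d+1}e_{\rm iter}W.$$

The product rule gives $\Omega'=AV\wedge\omega(V^\circ)+AV^\circ\wedge\omega'$. Exterior multiplication by a vector $y$ has operator norm at most $\|y\|$. Hence

$$\tfrac W2\operatorname{dist}(AV,U^\circ)\le\|AV\wedge\omega(V^\circ)\|\le\Lambda_{d+1}W\big(e_{\rm iter}+\|AV^\circ\|\big).\qquad\square$$

### 4.3 Lower Bounds

**Proposition 5.** *The following situations occur with finitely many states and one action.*

*(a) Assumption A2 holds, $\mathcal F$ is an ellipsoid, $\dim\mathcal M\le d$ and $e_{\rm iter}=0$, but $e_k>0$ for all $k<8\lfloor d/9\rfloor$. For $d\in\{2,3,5,9\}$, one can have $e_{\rm iter}=0<e_{d-2}$. Both statements also hold for the supremum-norm ball.*

*(b) Fix $d\ge1$ and any $k$. With $\dim\mathcal M=d$, the supremum of $e_k/e_{\rm iter}$ is at least*

- *$\sqrt{d+1}$ over nonconvex $\mathcal M$ and ellipsoids $\mathcal F$;*
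- *$\sqrt{d+1}$ over convex $\mathcal M$ and all $\mathcal F$ satisfying Assumption A1;*
- *$d+1$ over nonconvex $\mathcal M$ and all $\mathcal F$ satisfying Assumption A1.*

*Proof.* We first realize matrices as model errors. Let $\mathcal X=\{1,\dots,m\}\times\{\pm1\}$, with $\nu$ and $\mathcal P^*$ uniform. For an $m\times m$ matrix $A$ with entries in $[-2,2]$ and a vector $v$, define

$$\mathcal P_A\big((j,s')\mid(i,s)\big)=\frac{1+ss'A_{ij}/2}{2m},\qquad V_v(j,s)=sv_j .$$

Then $(\mathcal P_A-\mathcal P^*)V_v(i,s)=s(Av)_i/(2m)$. Functions that do not depend on $s$ are annihilated. Up to a common scale, we may therefore compute (1) and (2) for a set of matrices and a set of vectors $v$, with Euclidean output norm. The supremum-norm ball corresponds to the cube.

(a) Let $\mathbb K$ be the reals, complex numbers, quaternions or octonions, of real dimension $p\in\{1,2,4,8\}$. For $(t,a)$ in the unit ball of $\mathbb R\times\mathbb K$, define a real-linear map on $\mathbb K^2$ by

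$$\Gamma_{t,a}(x,y)=(tx+ay,\ \bar ax-ty).$$

It is symmetric and traceless, and $\Gamma_{t,a}^2=(t^2+|a|^2)I$. So $I-\Gamma_{t,a}$ has at least $p$ singular values that are at least one. These matrices form a compact convex set of dimension $p+1$, and $e_{p-1}>0$.

Given a unit vector $(x,y)$, take $t=|x|^2-|y|^2$ and $a=2x\bar y$. Then $t^2+|a|^2=1$. The identity $(x\bar y)y=|y|^2x$, and its counterpart with $x$ and $y$ exchanged, give $\Gamma_{t,a}(x,y)=(x,y)$. Hence $e_{\rm iter}=0$. For general $d$, take the direct sum of $\lfloor d/9\rfloor$ octonionic examples with independent parameters.

(b) Split the coordinates into $d+1$ blocks of size $\ell>k$, with coordinate projections $\Pi_0,\dots,\Pi_d$. The mean squared distance of $\ell$ orthonormal vectors from any $k$-dimensional subspace is at least $\zeta^2=1-k/\ell$.

For the class $\{\Pi_i\}$ and the Euclidean ball, $e_k=1$, while the smallest block of $v$ gives $e_{\rm iter}\le(d+1)^{-1/2}$. For the same class and the $\ell_1$ ball, $e_k\ge\zeta$ and $e_{\rm iter}\le(d+1)^{-1}$.

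For the convex hull of this class and the $\ell_1$ ball, every mixture has a weight of at least $1/(d+1)$, so $e_k\ge\zeta/(d+1)$. Put $a_i=|\Pi_iv|$, so that $\sum_ia_i\le1$. The least squared error at $v$ is zero if some $a_i=0$. Otherwise it is

$$\min_{\theta}\sum_i\theta_i^2a_i^2=\Big(\sum_ia_i^{-2}\Big)^{-1}\le(d+1)^{-3}.$$

Letting $\ell\to\infty$ proves the three claims. $\square$

The number of features in Theorem 1 is thus optimal for $d\in\{2,3,5,9\}$, and is asymptotically within a factor $9/8$ of optimal. The factor in Theorem 4 is optimal up to its logarithm under the stated hypotheses, even if more features are allowed.

If the $\ell_1$ ball in the last example is replaced by its vertices, then $e_{\rm iter}=0<e_k$, already for $d=1$. No comparable theorem holds for arbitrary nonconvex $\mathcal F$.

### 4.4 Error Propagation

**Assumption A3 (Samples and Iterates)** The $T+1$ batches are independent. Each contains $n\ge2$ i.i.d. pairs with $Z_i\sim\nu$ and $X_i'\sim\mathcal P^*(\cdot|Z_i)$. Every $Q_t$ is bounded by $V_{\max}\le R_{\max}/(1-\gamma)$, and $V_t\in\mathcal F$. The empirical minimizers exist and are chosen measurably.

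For an evaluation distribution $\rho$, we use the concentrability coefficients of Farahmand [2018]:

$$\bar c(j)=\sup_{\pi_1,\dots,\pi_j}\Big\|\frac{\mathrm d(\rho\mathcal P^{*\pi_1}\cdots\mathcal P^{*\pi_j})}{\mathrm d\nu}\Big\|,\qquad\bar C=(1-\gamma)^2\sum_{j\ge1}j\gamma^{j-1}\bar c(j).$$

**Theorem 6.** *Suppose that Assumptions A1 and A3 hold and $\mathcal M$ has affine dimension $d\ge1$. Let $\varepsilon_t=r+\gamma g_t-Q_{t+1}$ be the error of the value-fitting step. For a universal constant $c$, Algorithm 1 satisfies*

$$\mathbb E\|Q^*-Q^{\pi_T}\|_{1,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\Big[\bar C\Big(\max_{t<T}\mathbb E\|\varepsilon_t\|+\gamma\,e_{\rm probe}(n)\Big)+2\gamma^TR_{\max}\Big],$$

*where $e_{\rm probe}(n)=c\,\Lambda_{d+1}\big(e_{\rm iter}+V_{\max}\sqrt{d\log n/n}\big)$.*

*Proof.* Each regression that produces $\mathcal P^\circ V^\circ$ or $g_t$ searches within a linear space of dimension at most $d+1$. By (R5), with $s_n^2=c'V_{\max}^2d\log n/n$,

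$$\mathbb E\|A_{\mathcal P^\circ}V^\circ\|^2\le2e_{\rm iter}^2+s_n^2.$$

At iteration $t$, condition on the past and apply (R5) and Theorem 4. This gives

$$\mathbb E\|g_t-\mathcal P^*V_t\|^2\le8\Lambda_{d+1}^2\,\mathbb E\big(e_{\rm iter}+\|A_{\mathcal P^\circ}V^\circ\|\big)^2+s_n^2\le e_{\rm probe}(n)^2 .$$

Since $r+\gamma\mathcal P^*V_t-Q_{t+1}=\varepsilon_t+\gamma(\mathcal P^*V_t-g_t)$, the result follows by taking expectations in (R6). $\square$

This has the form of the guarantee for IterVAML, in expectation and with an additional factor $O(d\log d)$ on the model term. It uses one optimization over $\mathcal M$ in place of $T$.

## 5 Conclusion

Under our assumptions, a small IterVAML error forces one model in the class to be accurate outside a few fixed directions. For convex model spaces, and for ellipsoids or the supremum-norm ball, the number of directions is linear in the dimension of the class and the loss is a universal constant (Theorems 1 and 2). One probe suffices to find such a model and directions with a loss of $O(d\log d)$ (Theorems 4 and 6).

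We have not shown that the constant-factor pairs can be found efficiently, and we have not analyzed the cost of computing a probe. The exact number of features needed in Theorem 1 for general $d$, between $8\lfloor d/9\rfloor$ and $d-1$, also remains open.

## A Background Results

**(R1) Degree modulo two** [Milnor, 1965, §4]. A regular value of a smooth map from a compact $d$-manifold without boundary to $\mathbb R^d$, $d\ge1$, has an even number of preimages. Indeed, the parity is the same for all regular values, and the map is not onto.

**(R2) Minimax results.** Let $K$ be a compact convex subset of a normed space. Suppose that $\phi(x,y)$ on $K\times K$ is continuous in $x$, concave in $y$, and zero on the diagonal. Then some $\bar x$ has $\phi(\bar x,y)\le0$ for all $y$ [Fan, 1972]. If $Y$ is convex and $\psi$ on $K\times Y$ is affine in each argument and continuous in the first, then $\min_K\sup_Y\psi=\sup_Y\min_K\psi$ [Fan, 1953].

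**(R3) John's theorem** [Ball, 1997]. Let $\mathcal E=\{M^{1/2}x:|x|\le1\}$ be the ellipsoid of largest volume in a symmetric convex body $D\subset\mathbb R^m$. There are finitely many $u_i\in\partial D\cap\partial\mathcal E$ and $c_i>0$ with $\sum_ic_iu_iu_i^\top=M$ and $\sum_ic_i=m$.

**(R4) Entropy and parametrization** [Cohen et al., 2020, Eq. (1.10)]. Suppose that a compact subset $K$ of a Hilbert space $H$ is covered by $2^j$ balls of radius $\epsilon$, where $j\ge1$. For any $\delta>3\epsilon$, there are Lipschitz maps $K\to\mathbb R^{26j}\to H$ whose composition moves each point of $K$ by at most $\delta$.

**(R5) Least squares** [Györfi et al., 2002, Theorems 9.5 and 11.5, rescaled]. Let $|Y|\le L$, let $g^*$ be the regression function, and let $\mathcal G$ lie in a linear space of dimension $p\ge1$. The least-squares estimate over $\mathcal G$ from $n\ge2$ i.i.d. samples, clipped to $[-L,L]$, satisfies

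$$\mathbb E\|\hat g-g^*\|^2\le2\inf_{g\in\mathcal G}\|g-g^*\|^2+cL^2p\log n/n .$$

**(R6) Error propagation** [Farahmand, 2018, extended version, proof of Theorem 3, before the maximum over iterations is taken]. Let $(Q_t)$ be bounded action-value functions with $|Q_0|\le R_{\max}/(1-\gamma)$, and let $\Delta_t=r+\gamma\mathcal P^*V_t-Q_{t+1}$. Then

$$\|Q^*-Q^{\pi_T}\|_{1,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\Big[\sum_{t<T}w_t\|\Delta_t\|+2\gamma^TR_{\max}\Big],$$

where $w_t=(1-\gamma)^2\sum_{j\ge T-t}\gamma^{j-1}\bar c(j)$. These weights sum to at most $\bar C$.

## B Auxiliary Results

### B.1 Reduction to Finite Dimensions

**Lemma 7.** *Let $\mathcal M$ be compact and $e_k>c>0$.*

*(a) There are finitely many $V_j\in\mathcal F$ with $\max_j\operatorname{dist}(A_{\mathcal P}V_j,U)>c$ for every $\mathcal P\in\mathcal M$ and every $U$ of dimension at most $k$.*

*(b) There is a finite-dimensional $H_0\subset L_2(\nu)$ such that, for every $\mathcal P\in\mathcal M$, each subspace of $H_0$ of codimension at most $k$ contains a $u$ with $\sup_{V\in\mathcal F}\langle u,A_{\mathcal P}V\rangle>\|u\|$.*

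*Proof.* Fix $c<c'<e_k$. Let $\mathcal R$ be the set of operators on $L_2(\nu)$ with norm at most one and rank at most $k$. It is compact in the weak operator topology, since the rank condition is the vanishing of all $(k+1)\times(k+1)$ determinants $\det\langle x_i,Ry_j\rangle$.

For each $V\in\mathcal F$, the set $\{(\mathcal P,R):\|(I-R)A_{\mathcal P}V\|>c'\}$ is open by weak lower semicontinuity of the norm. These sets cover $\mathcal M\times\mathcal R$ because $e_k>c'$. A finite subcover proves (a), with $c'$ in place of $c$.

The functions $A_{\mathcal P}V_j$ form a compact set. Choose $H_0$ within $c'-c$ of all of them, and let $\Pi$ project onto it. Given $\mathcal P$ and $U\subset H_0$ with $\dim U\le k$, some $\Pi A_{\mathcal P}V_j$ has distance more than $c$ from $U$. Its component $u$ orthogonal to $U$ satisfies $\langle u,A_{\mathcal P}V_j\rangle=\|u\|^2>c\|u\|$. This is (b) when $c\ge1$, the only case in which it is asserted and used. $\square$

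### B.2 A Well-Spread Covariance

**Lemma 8.** *Let $N$ be a seminorm on $\mathbb R^m$ such that each subspace of codimension at most $k$ contains a $u$ with $N(u)>|u|$. There is a convex combination $\Sigma=\sum_ip_iu_iu_i^\top$, with $N(u_i)=1$ and $|u_i|\le1$, such that*

$$\max\{N(\Sigma^{1/2}x),|\Sigma^{1/2}x|\}\le|x|/\sqrt{k+1}\qquad\text{for all }x.$$

*Proof.* Apply (R3) to $D=\{u:\max(N(u),|u|)\le1\}$. Then $M\preceq I$. Let $W=\ker(I-M)$. The Euclidean unit ball of $W$ lies in $\mathcal E\subset D$, so $N\le|\cdot|$ on $W$. By hypothesis, $\dim W\le m-k-1$.

The contact points with $|u_i|=1$ lie in $W$. Their part of the sum $\sum_ic_iu_iu_i^\top$ is dominated by $I$, so taking traces bounds their total weight by $\dim W$. The other contact points have $N(u_i)=1$ and total weight at least $k+1$. Normalizing their weights gives $\Sigma\preceq M/(k+1)$. Thus $\Sigma^{1/2}$ maps the unit ball into $D/\sqrt{k+1}$. $\square$

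### B.3 Continuous Selections

**Lemma 9.** *Let $\Theta\subset\mathbb R^d$ be compact. Let $S(\theta)$ be a continuous family of symmetric $m\times m$ matrices, each with at least $d+1$ positive eigenvalues. There is a continuous unit vector $v(\theta)$ with $v(\theta)^\top S(\theta)v(\theta)>0$ on $\Theta$.*

*Proof.* The $(d+1)$-st largest eigenvalue is at least $3a$ on $\Theta$, for some $a>0$. Choose a symmetric matrix polynomial $\tilde S$ within $a$ of $S-aI$ in operator norm on $\Theta$. Then $\tilde S\preceq S$ on $\Theta$, and $\tilde S$ has at least $d+1$ positive eigenvalues on an open neighbourhood $O$ of $\Theta$.

Let $\chi$ be a smooth function that is zero on $(-\infty,0]$ and positive elsewhere. The matrix $\chi(\tilde S(\theta))$ is smooth in $\theta$ and has rank at least $d+1$ on $O$. Selecting $d+1$ independent rows locally shows that

$$\{(\theta,y)\in O\times\mathbb R^m:\chi(\tilde S(\theta))y=0\}$$

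is covered by countably many manifolds of dimension $m-1$. Its projection to $\mathbb R^m$ therefore has measure zero. Choose $y$ outside this projection and normalize $\chi(\tilde S(\theta))y$. The result lies in the positive eigenspace of $\tilde S(\theta)$, as required. $\square$

**Lemma 10.** *Let $h:[0,1]^d\times\mathbb R^m\to\mathbb R$ be continuous and $L$-Lipschitz in its second argument. Let $G$ be a standard Gaussian vector. For each $\epsilon>0$ there is a continuous $x(\theta)$ such that*

$$h(\theta,x(\theta))\ge\mathbb Eh(\theta,G)-L\sqrt{d+1}-\epsilon\qquad\text{for all }\theta.$$

*Proof.* Rescale so that $L=1$, and put $s=\sqrt{d+1}$. Define

$$\psi(\theta,x)=\min_y\big\{sh(\theta,y)+\tfrac12|x-y|^2\big\},\qquad\Psi_t(\theta,x)=\mathbb E\psi(\theta,x+\sqrt t\,G).$$

The function $\psi$ is continuous and $s$-Lipschitz in $x$. It satisfies $sh-s^2/2\le\psi\le sh$, and $\psi-|x|^2/2$ is concave in $x$. Consequently,

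$$\nabla_x^2\Psi_t\preceq I,\qquad\partial_t\Psi_t=\tfrac12\operatorname{tr}\nabla_x^2\Psi_t .$$

Fix $\eta,t_0\in(0,1)$. For $t\in[t_0,1]$, each derivative of $\Psi$ in $(x,t)$ of positive order is uniformly bounded and jointly continuous.

Start from $t=1$ and $x(\theta)=0$, and decrease $t$ to $t_0$ in equal steps of size $\Delta$. At one step, let $g(\theta)$ and $H(\theta)$ be the gradient and Hessian of $\Psi_t(\theta,\cdot)$ at $x(\theta)$. Put $a=\eta/m$ and

$$\Theta=\{\theta:\operatorname{tr}H(\theta)\ge d+1+\eta\}.$$

Since $H\preceq I$, at least $d+2$ eigenvalues of $H$ exceed $a$ on $\Theta$. So $H-aI-\Delta^{-2}gg^\top$ has at least $d+1$ positive eigenvalues there. Lemma 9 gives a continuous unit vector $v$ on $\Theta$ with $v^\top Hv>a$ and $|g^\top v|\le\Delta$.

Let $b=(\operatorname{tr}H-d-1-\eta)_+/a$, so that $0\le b\le m/a$. Set $x'=x+\sqrt{\Delta b}\,v$ on $\Theta$ and $x'=x$ elsewhere. This is continuous, because $b$ is continuous and vanishes off $\Theta$. Taylor's formula gives

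$$\begin{aligned}\Psi_{t-\Delta}(\theta,x')-\Psi_t(\theta,x)&=\sqrt{\Delta b}\,g^\top v+\tfrac\Delta2\big(b\,v^\top Hv-\operatorname{tr}H\big)+O(\Delta^{3/2})\\&\ge-\tfrac\Delta2(d+1+\eta)-O(\Delta^{3/2}),\end{aligned}$$

where the terms containing $v$ are absent off $\Theta$. The implied constants do not depend on $\theta$, $\Delta$ or the step.

Sum over the steps, and use $\Psi_1(\theta,0)\ge s\,\mathbb Eh(\theta,G)-s^2/2$ and $\Psi_{t_0}\le sh+s\sqrt{mt_0}$. The final selection satisfies

$$sh(\theta,x(\theta))\ge s\,\mathbb Eh(\theta,G)-s^2-\eta/2-s\sqrt{mt_0}-O(\sqrt\Delta).$$

Choose $\eta$ and $t_0$ small, and then $\Delta$. $\square$

### B.4 A Markov-Type Inequality

An estimate of this order is due to Harris [1997]. We include a proof with an explicit constant.

**Lemma 11.** *If a polynomial $p$ with values in a Hilbert space satisfies $\|p(s)\|\le(1+|s|)^D$ on $\mathbb R$, where $D\ge1$, then $\|p'(0)\|\le\Lambda_D$.*

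*Proof.* By pairing with a unit vector, we may assume that $p$ is real and nonzero. Let $C$ be a standard Cauchy variable. The Poisson inequality, applied to each linear factor of $p$, gives $\log|p(x+iy)|\le\mathbb E\log|p(x+|y|C)|$. Since $\mathbb P(|C|>s)\le\min(1,1/s)$, on the disc $|z|\le\varrho$ we obtain

$$\log|p(z)|\le D\Big(\varrho+\int_0^\infty\frac{\varrho\min(1,1/s)}{1+\varrho s}\,\mathrm ds\Big)\le D\varrho\big(2+\log(1+1/\varrho)\big).$$

Take $1/\varrho=D(4+2\log D)$. Then $1+1/\varrho\le5D^2$, and the right side is at most one. Cauchy's estimate gives $|p'(0)|\le3/\varrho=\Lambda_D$. $\square$

## C Brief Comparison with Earlier Work

**Model learning.** Grimm et al. [2020] study the set of models that agree with the environment on given policies and functions. Voelcker et al. [2025] study the calibration of sampled value-aware losses. Correcting a fixed model with real data is an established idea, used for example by Rakhsha et al. [2022]. Our contribution is the comparison between such a correction and refitting, together with the choice of features. We know of no earlier bound on $e_k$ in terms of a positive $e_{\rm iter}$.

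**Local linear dependence.** If $d+1$ operators have linearly dependent values at every vector, then some nontrivial combination has rank at most $d$. This is due to Brešar and Šemrl [1999], following Amitsur and Aupetit. In the form given by de Seguins Pazzis [2013, Lemma 3.1], it yields $e_d=0$ when $\mathcal M$ is compact and $e_{\rm iter}=0$. Theorem 4 makes that argument quantitative by replacing a vector of maximal rank with one of nearly maximal volume. De Seguins Pazzis also uses division algebras for extremal examples. Ours is the classical Hopf construction.

**Max–min matrix approximation.** For ellipsoids, (1) parallels the comparison between ideal and worst-case GMRES. The two agree for one parameter [Greenbaum and Gurvits, 1994; Joubert, 1994], which corresponds to the case $d=1$ of Theorem 1. Their ratio is unbounded in general [Toh, 1997]. Faber et al. [2013] show that a worst-case vector is a singular vector of its minimizing matrix, which is property (ii) in our proof. The second-order and parity arguments add a bound on the number of larger singular values. Deducing solvability of quadratic equations from inertia is also a theme of Agrachev and Lerario [2012].

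**Tools.** We make no priority claim for the lemmas of Appendix B. Lemma 10 is a relative of the Gaussian waist inequality [Gromov, 2003]. Continuous selections obtained from Hessian index bounds also appear in Huo et al. [2026].
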